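# ON THE EXACT SCOPE OF PARAMETRIC PRINCIPAL PIVOTING FOR n BY dn LINEAR COMPLEMENTARITY PROBLEMS WITH THE P₀-PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaneko and Pang proved that a parametric principal pivoting algorithm (PPP algorithm) processes a specially structured class of n by dn LCP's. We replace their hypotheses by necessary and sufficient conditions, assuming that the Jacobian matrices of the problem are P₀-matrices and admitting principal pivots of any order. First, if consistency of the linear constraints implies solvability for one choice of the breakpoints, then it does so for every choice, and the algorithm processes all these problems. Next, we characterize when the algorithm solves every feasible piecewise linear complementarity problem, for all lower bounds on the variables. Here the function need not be separable, and the solvable constant vectors need not form a convex set. Finally, we verify the latter conditions for row sufficient Jacobian matrices, and we remove several hypotheses from the theorem of Kaneko and Pang.

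## 1. INTRODUCTION

Let $M^1,\dots,M^d$ be $n$ by $n$ matrices, $q$ an $n$-vector, and $f=(f^1,\dots,f^{d-1})$ a list of positive $n$-vectors. The *n by dn linear complementarity problem* (n by dn LCP) asks for $n$-vectors $w,x^1,\dots,x^d$ with

$$w=q+\sum_{i=1}^d M^ix^i, \tag{1.1a}$$

$$w\ge 0,\qquad 0\le x^i\le f^i\ \ (i<d),\qquad x^d\ge 0, \tag{1.1b}$$

$$w^Tx^1=0,\qquad (f^i-x^i)^Tx^{i+1}=0\ \ (i<d). \tag{1.1c}$$

Taking the vectors $f^i-x^i$ as slack variables gives an ordinary LCP of order $dn$, the *converted LCP*. Alternatively, $\sum M^ix^i$ may be viewed as a separable piecewise linear function $F$ of $x=\sum x^i$. The problem then reads

$$w=q+F(x)\ge0,\qquad x\ge0,\qquad w^Tx=0. \tag{1.2}$$

The two forms have different notions of feasibility. We call the problem *feasible* if $q+F(x)\ge0$ for some $x\ge 0$, and *weakly feasible* if (1.1a)–(1.1b) are consistent. The first property implies the second.

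Put $M^0=I$. For $\gamma\in\{0,\dots,d\}^n$, let $M(\gamma)$ be the matrix whose $j$-th column is that of $M^{\gamma_j}$. We say that $(M^1,\dots,M^d)$ has the *P₀-property* if every $M(\gamma)$ is a P₀-matrix, i.e., has nonnegative principal minors. This is the column W₀-property of $(I,M^1,\dots,M^d)$ in the terminology of Sznajder and Gowda [15].

Kaneko [11] showed that when all these minors are positive, (1.1) has a unique solution, which is found by the parametric principal pivoting algorithm (PPP algorithm; see Graves [10] and Cottle [5]). Kaneko and Pang [12, Theorem 5] allowed some minors to vanish. Under factorization and determinantal hypotheses that imply the P₀-property (see Section 4.2), they proved that the algorithm either finds a solution or shows that the problem is not weakly feasible.

For $d=1$, more has since been learned. Cottle, Pang and Venkateswaran [6] proved that row sufficient matrices are Q₀-matrices, meaning that feasibility implies solvability. Aganagić and Cottle [4] characterized the Q₀-matrices within P₀ and showed that Lemke's algorithm processes them. Theirs is the closest result to ours that we know. It applies to (1.1) only if the matrix of the converted LCP is Q₀. That is a hypothesis on all $f$ at once, and it forces the solvable vectors $q$ to form a convex set. Such convexity can fail even when every Jacobian matrix of $F$ is sufficient (Example 3).

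Our aim is to determine, under the P₀-property, exactly when the PPP algorithm succeeds. We shall prove the following.

(i) The conclusion of Kaneko and Pang holds for all $f$ and all positive parametric vectors if and only if weak feasibility implies solvability for a *single* $f$ (Theorem 5).

(ii) The algorithm solves every feasible problem, for all $f$ and all positive parametric vectors, if and only if feasibility implies solvability for all $f$ (Theorem 4). With lower bounds on $x$ in place of $f$, this extends to every piecewise linear $F$ with P₀ Jacobian matrices, separable or not (Theorem 3).

For the n by dn LCP, each criterion is also expressed by finitely many systems of linear inequalities in the matrices $M^i$. We admit principal pivots of any order, which is unavoidable in this generality (Example 1). Under the hypotheses of [12], only orders one and two occur.

Section 2 contains the two results on which the rest depends, one on rays of solutions and one on changing the breakpoints. In Section 3 we apply them to the algorithm. In the final section we treat row sufficient Jacobian matrices and return to the problem of Kaneko and Pang.

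## 2. THE n BY dn LCP AND PIECEWISE LINEAR PROBLEMS

A function on $R^n_+$ or $R^n$ is *piecewise linear* if it is continuous and its domain is a finite union of $n$-dimensional polyhedra, called *pieces*, on each of which it is affine. For such an $F:R^n_+\to R^n$ and for $a\ge0$, let CP$(q,a)$ be the problem

$$w=q+F(x)\ge0,\qquad x\ge a,\qquad w^T(x-a)=0.$$

It is *feasible* if $q+F(x)\ge0$ for some $x\ge a$, and *strictly feasible* if $q+F(x)>0$ for some $x\ge a$. Replacing $F$ by $F(a+\cdot)$ reduces it to (1.2).

We write $e$ for the vector of ones and $z^+$ for the positive part of $z$. Define

$$G(z)=F(z^+)+z-z^+,\qquad z\in R^n.$$

Through $x=z^+$ and $w=z^+-z$, problem (1.2) is equivalent to $G(z)=-q$. Hence the solvable vectors $q$ form a finite union of polyhedra, which is a closed set. The solution set of each problem is also a finite union of polyhedra.

We fix a finite face-to-face subdivision of $R^n$ into $n$-dimensional polyhedral *cells*, each lying in an orthant, on which $G$ is affine. A cell is *regular* or *singular* according as the Jacobian matrix of $G$ on it is nonsingular or singular. This matrix comes from a Jacobian matrix of $F$ by replacing some columns with the corresponding columns of $I$. It is therefore P₀ if the Jacobian matrices of $F$ are.

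For the n by dn LCP, put $f^d_j=\infty$. For $f\ge0$ and $x\ge0$, define

$$x^i_j=\min\{f^i_j,\ (x_j-f^1_j-\dots-f^{i-1}_j)^+\},\qquad F_f(x)=\sum_{i=1}^d M^ix^i. \tag{2.1}$$

When $f>0$, (1.1) is equivalent to (1.2) with $F=F_f$, as noted in [12]. As cells we may take the boxes $C(\gamma)$, $\gamma\in\{0,\dots,d\}^n$. In $C(\gamma)$ we have $z_j\le0$ if $\gamma_j=0$, and otherwise

$$\sum_{1\le i<\gamma_j}f^i_j\le z_j\le\sum_{1\le i\le\gamma_j}f^i_j .$$

The Jacobian matrix of $G$ on $C(\gamma)$ is $M(\gamma)$.

We shall use two classical results.

* *Ville's theorem of the alternative.* For any matrix $K$, either $Kg>0$ for some $g\ge0$, or $u^TK\le0$ for some nonzero $u\ge0$.
* *The theorem of Fujisawa and Kuh* [9]. A piecewise linear map of $R^n$ into itself is a homeomorphism if all its Jacobian matrices have positive leading principal minors.

The next lemma is a standard consequence of the second result. Part (a) says that $F$ is a P₀-function in the sense of Moré and Rheinboldt [14].

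**Lemma 1.** Let $F$ be piecewise linear with P₀ Jacobian matrices.

(a) For distinct $x,y\in R^n_+$ there is a $j$ with $x_j\ne y_j$ and $(x_j-y_j)(F_j(x)-F_j(y))\ge0$.

(b) The points with more than one preimage under $G$ lie in a finite union of hyperplanes.

*Proof.* Recall that a P₀-matrix plus a positive diagonal matrix has positive principal minors.

If (a) fails, let $T=\{j:x_j\ne y_j\}$. Then $F_T(x)+Dx_T=F_T(y)+Dy_T$ for some positive diagonal $D$. The map $z\mapsto F_T(z^+,x_{T^c})+Dz$ of $R^T$ is thus not injective, contrary to the theorem of Fujisawa and Kuh.

For (b), the images of the singular cells and of the cell boundaries lie in finitely many hyperplanes. Suppose a point outside them has two preimages. Both are interior to regular cells, so the point also has two preimages under $G+\varepsilon I$ for small $\varepsilon>0$. This contradicts the same theorem. ∎

### 2.1 Rays of Solutions

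**Theorem 1.** Let $F$ be piecewise linear with P₀ Jacobian matrices. Suppose that every feasible CP$(q,a)$, $a\ge0$, is solvable. Then every strictly feasible CP$(q,a)$ has a bounded solution set.

Comparing a solution with a distant point of a ray is a device from the linear case [3]. To make it work for nonlinear $F$, we raise the lower bounds one coordinate at a time.

*Proof.* Suppose a strictly feasible CP$(q,a)$ has an unbounded solution set. This set contains a half-line $x(t)=\bar x+t\xi$, $t\ge0$, with $0\neq\xi\ge0$. Let

$$\alpha=\operatorname{supp}\xi,\qquad S_0=\{j:x_j(t)>a_j\text{ for }t>0\}.$$

Then $F_j(x(t))=-q_j$ for $j\in S_0$ and $t>0$.

Call a set $S$ with $\alpha\subseteq S\subseteq S_0$ *admissible* if some $y\ge0$ satisfies

$$q_j+F_j(y)>0\ \ (j\in S),\qquad y_j\ge\bar x_j\ \ (j\notin S). \tag{2.2}$$

By strict feasibility, $S_0$ is admissible. Choose a minimal admissible $S$ and a corresponding $y$. Define $a'$ and $q'$ so that

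$$a'_j=0,\quad q'_j=-F_j(y)\qquad (j\in S),$$

$$a'_j=\bar x_j,\quad q'_j>\max\{q_j,-F_j(y)\}\qquad (j\notin S).$$

The point $y$ is feasible for CP$(q',a')$, so this problem has a solution $x'$. For $t>0$ we have

$$F_j(x')\ge F_j(y)>-q_j=F_j(x(t))\qquad(j\in S). \tag{2.3}$$

If $x'_j\ge\bar x_j$ for some $j\in S\setminus\alpha$, then $x'$ shows that $S\setminus\{j\}$ is admissible. By minimality there is no such $j$. Hence, for large $t$, we have $x'_j<x_j(t)$ for every $j\in S$.

For $j\notin S$ we have $x_j(t)=a'_j\le x'_j$. If this inequality is strict, complementarity gives

$$F_j(x')=-q'_j<-q_j\le F_j(x(t)).$$

Together with (2.3), this shows that $(x'_j-x_j(t))(F_j(x')-F_j(x(t)))<0$ whenever $x'_j\ne x_j(t)$. The two points differ because $S\neq\emptyset$. This contradicts Lemma 1(a). ∎

In the n by dn LCP, a change of lower bounds amounts to a change of breakpoints.

**Lemma 2.** Suppose that for every $f>0$, every feasible problem (1.1) is solvable. Then for every $f>0$ and $a\ge0$, every feasible CP$(q,a)$ with $F=F_f$ is solvable.

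*Proof.* Split $a$ into $a^1,\dots,a^d$ as in (2.1), and put $\tilde f^i=f^i-a^i\ge0$. Then $F_f(a+x)=F_f(a)+F_{\tilde f}(x)$. So it suffices to extend the hypothesis, in the form (1.2), to $\tilde f\ge0$.

Let $q+F_{\tilde f}(x)\ge0$ with $x\ge 0$, and take positive $f_\nu\to\tilde f$. The vector $q_\nu=q+F_{\tilde f}(x)-F_{f_\nu}(x)$ is feasible for $f_\nu$, hence solvable, and $q_\nu\to q$. Since $F_f(x)$ is piecewise linear jointly in $(x,f)$, the solvable pairs $(q,f)$ with $f\ge0$ form a finite union of polyhedra. This set is closed, so it contains $(q,\tilde f)$. ∎

### 2.2 Independence of the Breakpoints

Let $R(f)$ be the range of the map $G$ built from $F_f$, and let

$$Z(f)=\Big\{\sum_{i=1}^d M^ix^i-w:\ (w,x^1,\dots,x^d)\text{ satisfies (1.1b)}\Big\}.$$

Problem (1.1) is solvable if and only if $-q\in R(f)$, and weakly feasible if and only if $-q\in Z(f)$. The set $Z(f)$ is a convex polyhedron with nonempty interior, and it contains $R(f)$.

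**Theorem 2.** Let $(M^1,\dots,M^d)$ have the P₀-property. If $R(f)=Z(f)$ for one $f>0$, then $R(f)=Z(f)$ for every $f>0$.

*Proof.* It suffices to vary a single entry $t=f^i_j$. Write $G_t,R_t,Z_t$ for the corresponding objects, $t\ge 0$, and assume $R_{t_0}=Z_{t_0}$ for some $t_0>0$. Let $c$ be the $j$-th column of $M^i$, and let $s=f^1_j+\dots+f^{i-1}_j$.

Denote by $X^-,W,X^+$ the images under $G_0$ of $\{z_j\le s\}$, $\{z_j=s\}$ and $\{z_j\ge s\}$. Then $G_t$ maps

* $\{z_j\le s\}$ onto $X^-$,
* $\{z_j=s+\tau\}$ onto $W+\tau c$, for $0\le\tau\le t$,
* $\{z_j\ge s+t\}$ onto $X^++tc$.

Consequently

$$R_t=X^-\cup(W+[0,t]c)\cup(X^++tc),\qquad Z_t=Z_0+[0,t]c. \tag{2.4}$$

If $c=0$ there is nothing to prove, so assume $c\ne0$.

Let $\mathcal H$ be the union, over all rational $t>0$, of the hyperplanes given by Lemma 1(b) for $G_t$. Take a line parallel to $c$ that meets $Z_0$ and passes through a point $y\notin\mathcal H$. Identify it with $R$ through $\theta\mapsto y+\theta c$. For each rational $t>0$, only finitely many of its points have two preimages under $G_t$.

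Let $\Delta$ and $V$ be the intersections of the line with $Z_0$ and $W$. Its intersections with $X^\pm$ are finite unions of closed intervals; let $Y^\pm$ be what remains after isolated points are deleted. The set $\Delta$ is a closed interval containing $V$ and $Y^\pm$. For $t>0$, the interval $\Delta+[0,t]$ has no isolated point. So by (2.4), $R_t$ and $Z_t$ agree on the line if and only if

$$Y^-\cup(V+[0,t])\cup(Y^++t)=\Delta+[0,t]. \tag{2.5}$$

This holds for $t=t_0$. We show that it holds for all $t>0$.

*Case 1: $V\ne\emptyset$.* Suppose $v<v'$ both lie in $V$. For rational $t>v'-v$, each $\theta\in(v',v+t)$ has two preimages, with $j$-th coordinates $s+\theta-v$ and $s+\theta-v'$. This is excluded, so $V=\{v\}$.

Next, $Y^-\subseteq(-\infty,v]$. Otherwise $Y^-$ contains an open interval which lies in $(v,v+t)$ for large rational $t$. Each point of that interval has one preimage with $z_j\le s$ and another with $z_j>s$.

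Likewise $Y^+\subseteq[v,\infty)$. Otherwise, for large rational $t$, the set $Y^++t$ contains an open subinterval of $(v,v+t)$. Each of its points has one preimage with $z_j\ge s+t$ and another with $z_j<s+t$.

Therefore (2.5) is equivalent to the two inclusions

$$Y^-\supseteq\Delta\cap(-\infty,v),\qquad Y^+\supseteq\Delta\cap(v,\infty),$$

and these do not involve $t$.

*Case 2: $V=\emptyset$.* No point of $Y^+$ lies strictly to the left of a point of $Y^-$. Otherwise $Y^-$ and $Y^++t$ would share an open interval for some rational $t>0$, and its points would have two preimages.

Thus $Y^-$ and $Y^++t_0$ are disjoint closed sets. Their union is an interval, so one of them is empty.

If $Y^+=\emptyset$, then $\Delta+[0,t_0]=Y^-\subseteq\Delta$. Hence $\Delta$ is unbounded above, and $Y^-=\Delta=\Delta+[0,t]$ for all $t>0$.

If $Y^-=\emptyset$, then $\Delta+[-t_0,0]=Y^+\subseteq\Delta$. Hence $\Delta$ is unbounded below, and $Y^++t=\Delta+t=\Delta+[0,t]$ for all $t>0$.

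We have shown that $Z_t\setminus\mathcal H\subseteq R_t$ for every $t>0$. As $\mathcal H$ is a countable union of hyperplanes, $Z_t\setminus\mathcal H$ is dense in $Z_t$. Since $R_t$ is closed, $R_t=Z_t$. ∎

## 3. APPLICABILITY OF THE PPP ALGORITHM

Throughout this section the Jacobian matrices of $F$ are P₀. Given a parametric vector $p>0$, the PPP algorithm follows solutions for $q+\lambda p$ while $\lambda$ decreases from a large value. We describe it in the geometric language of Eaves and Scarf [8], which also covers nonseparable functions.

Degeneracy is resolved lexicographically. That is, we put $q(\varepsilon)=q+(\varepsilon,\dots,\varepsilon^n)^T$ and consider

$$G(z)+\lambda p=-q(\varepsilon). \tag{3.1}$$

For small $\varepsilon>0$, the right-hand side avoids every set $G(\tau)+Rp$ of dimension less than $n$, where $\tau$ is a cell or a face of a cell. Hence the solution set of (3.1) avoids faces of dimension at most $n-2$, and it crosses facets transversally. Over each cell that it meets it is a segment, half-line or line, and there $(J,p)$ has rank $n$, where $J$ is the Jacobian matrix of $G$.

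The algorithm follows the polygonal path that begins with the half-line $z=-q(\varepsilon)-F(0)-\lambda p$, $\lambda$ large. This path visits each cell at most once. The sequence of cells is determined by the signs of finitely many polynomials in $\varepsilon$, so it is the same for all small $\varepsilon$. The vertices of the path are polynomial in $\varepsilon$.

To see how $\lambda$ varies, define $\kappa\in R^{n+1}$ on each visited cell by

$$\eta^T\kappa=\det\begin{pmatrix}(J,\ p)\\ \eta^T\end{pmatrix}\qquad\text{for all }\eta\in R^{n+1}.$$

The vector $\kappa$ spans the null space of $(J,p)$, and its last component is $\det J\ge0$. Across a facet with normal $\nu$, the matrix $J$ changes by a matrix of the form $b\nu^T$, so the nonzero number $(\nu^T,0)\kappa$ is unchanged. The path starts in the direction $-\kappa$, and therefore has this direction in every cell. Thus $\lambda$ decreases strictly in regular cells and is constant in singular cells.

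After finitely many cells, the path either reaches $\lambda=0$ or ends in a half-line on which $\lambda$ is a positive constant $\lambda(\varepsilon)$. Let $\varepsilon\to0$. In the first case we obtain a solution of (1.2). We also obtain one in the second case if $\lambda^*=\lambda(0)$ is zero. In these cases the algorithm *solves* the problem. If $\lambda^*>0$, it *terminates on a ray*. For CP$(q,a)$, the algorithm is applied to $F(a+\cdot)$.

**Lemma 3.** If the algorithm solves the problem with constant vector $q$, then $q+\lambda p$ is solvable for every $\lambda\ge0$. If it terminates on a ray, then the solution set for $q+\lambda^*p$ is unbounded.

*Proof.* In the first case, any given $\lambda>0$ is attained on the path for small $\varepsilon$, and the set of solvable vectors is closed. In the second case, the limiting half-line consists of solutions of $G(z)=-q-\lambda^*p$. If $z^+$ were bounded on it, then $z=G(z)-F(z^+)+z^+$ would be bounded too. ∎

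For the n by dn LCP, regular boxes correspond to complementary bases of the converted LCP, and crossing a facet exchanges one complementary pair. Passing from one regular box to the next is a principal pivot. It is a one by one pivot if the boxes are consecutive on the path, and a two by two pivot if one singular box lies between them. These are the pivots used in [12]. Longer runs of singular boxes can give pivots of higher order. The path is also that of Lemke's algorithm with covering vector $(p,0,\dots,0)$.

We now state the first characterization.

**Theorem 3.** Let $F:R^n_+\to R^n$ be piecewise linear with P₀ Jacobian matrices. The following are equivalent, where $q$ ranges over $R^n$ and $a$ over $R^n_+$.

(i) For every $p>0$, the PPP algorithm solves every feasible CP$(q,a)$.

(ii) For every $p>0$, it solves every solvable CP$(q,a)$.

(iii) Every feasible CP$(q,a)$ is solvable.

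(iv) Every strictly feasible CP$(q,a)$ has a bounded solution set.

If these hold and the algorithm terminates on a ray, then $\lambda^*$ is the least $\lambda$ for which CP$(q+\lambda p,a)$ is feasible.

*Proof.* Clearly (i) implies (ii). Assume (ii), and let $x$ be feasible for CP$(q,a)$. Then $x$ solves CP$(q^\circ,a)$, where $q^\circ=-F(x)\le q$. Apply the algorithm to this problem with $p=q-q^\circ+\delta e$, $\delta>0$. By Lemma 3, CP$(q+\delta e,a)$ is solvable. Letting $\delta\to0$ gives (iii).

By Theorem 1, (iii) implies (iv).

Assume (iv), and suppose the algorithm terminates on a ray. By Lemma 3, CP$(q+\lambda^*p,a)$ is solvable but not strictly feasible. Hence CP$(q+\lambda p,a)$ is infeasible for every $\lambda<\lambda^*$, and in particular for $\lambda=0$. This proves (i) and the last assertion. ∎

For the n by dn LCP, the condition can be read from the matrices.

**Theorem 4.** Let $(M^1,\dots,M^d)$ have the P₀-property. The following are equivalent.

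(i) For all $f>0$ and $p>0$, the PPP algorithm solves every feasible problem (1.1).

(ii) For all $f>0$ and $p>0$, it solves every solvable problem (1.1).

(iii) For all $f>0$, every feasible problem (1.1) is solvable.

(iv) Whenever $0\ne\xi\ge0$, $M^d\xi\ge0$ and $\operatorname{supp}\xi\subseteq S\subseteq\{j:(M^d\xi)_j=0\}$, there is a nonzero $u\ge0$, supported in $S$, such that for $i=1,\dots,d$,

$$(u^TM^i)_j\ge0\ \ (j\in S),\qquad (u^TM^i)_j\le0\ \ (j\notin S). \tag{3.2}$$

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) are proved as in Theorem 3, with $a=0$.

Assume (iii), and suppose (iv) fails for some $\xi$ and $S$. By Ville's theorem there are vectors $g^1,\dots,g^d$, nonpositive on $S$ and nonnegative off $S$, with $(\sum_i M^ig^i)_S>0$. After a small perturbation, all their entries are nonzero. Put $f^i_j=|g^i_j|$ for $i<d$, and let $F=F_f$.

Let $\bar x_j=\sum_i|g^i_j|$ on $S$ and $\bar x_j=0$ off $S$. Let $y_j=0$ on $S$ and $y_j=\sum_i|g^i_j|$ off $S$. By (2.1),

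$$F(y)-F(\bar x)=\sum_iM^ig^i,\qquad F(\bar x+t\xi)=F(\bar x)+tM^d\xi\quad(t\ge0).$$

Take $q_S=-F_S(\bar x)$, and take the other components of $q$ large. Then $y$ is strictly feasible and every $\bar x+t\xi$ is a solution. In view of Lemma 2, this contradicts Theorem 1. Hence (iv) holds.

Assume (iv), and suppose the algorithm terminates on a ray for a feasible $q$. Put $q^*=q+\lambda^*p$. Then $q^*+F(y)>0$ for some $y\ge0$. By Lemma 3, the solution set for $q^*$ contains a half-line $\bar x+t\xi$ with $0\ne\xi\ge0$. For large $t$, the derivative of $F$ along it is $M^d\xi$. Hence $M^d\xi\ge0$, with equality on the support of $\bar x+t\xi$.

Fix $x=\bar x+t\xi$ with $t$ so large that $S=\{j:x_j>y_j\}$ contains $\operatorname{supp}\xi$. Then (iv) applies to $\xi$ and $S$ and gives a vector $u$. By (2.1), each $y^i-x^i$ is nonpositive on $S$ and nonnegative off $S$. So (3.2) yields

$$u^T(F(y)-F(x))=\sum_iu^TM^i(y^i-x^i)\le0.$$

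But $F_j(y)-F_j(x)=F_j(y)+q^*_j>0$ for $j\in S$, and $u$ is nonzero, nonnegative and supported in $S$. This contradiction proves (i). ∎

The next theorem concerns weak feasibility. Its part (ii) is the conclusion of Kaneko and Pang, here for every positive parametric vector.

**Theorem 5.** Let $(M^1,\dots,M^d)$ have the P₀-property. The following are equivalent.

(i) For some $f>0$, every weakly feasible problem (1.1) is solvable.

(ii) For all $f>0$, $p>0$ and $q$, the PPP algorithm solves (1.1), or else it terminates on a ray and (1.1a)–(1.1b) are inconsistent.

(iii) Whenever $0\ne\xi\ge0$, $M^d\xi\ge0$, and $\gamma\in\{0,\dots,d\}^n$ equals $d$ on $\operatorname{supp}\xi$ and $0$ on $\operatorname{supp}M^d\xi$, there is a $u\ne0$ such that for all $j$,

$$(u^TM^i)_j\ge0\ \ (0\le i\le\gamma_j),\qquad (u^TM^i)_j\le0\ \ (\gamma_j\le i\le d). \tag{3.3}$$

If (i) were assumed for every $f$, then (ii) would essentially be the theorem of Aganagić and Cottle [4] for the converted LCP. Theorem 2 is what allows a single $f$.

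*Proof.* Assume (i). By Theorem 2, weak feasibility, feasibility and solvability coincide for every $f>0$. Theorem 4 then gives (ii). Conversely, (ii) clearly implies (i).

To treat (iii), consider maximizing $u^T(\sum M^ix^i-w)$ over the box (1.1b). If (3.3) holds, then $u\ge0$, and for every $z\in C(\gamma)$,

$$u^TG(z)=\max\{u^Ty:y\in Z(f)\}. \tag{3.4}$$

Conversely, if (3.4) holds at one interior point of $C(\gamma)$, then (3.3) holds.

Assume (ii), fix $f>0$, and let $\xi$ and $\gamma$ be as in (iii). Take $z$ interior to $C(\gamma)$. The half-line $z+t(\xi-M^d\xi)$, $t\ge0$, stays in $C(\gamma)$, and $G$ is constant on it. By Lemma 2 and Theorem 1, the problem with $q=-G(z)$ is not strictly feasible. Thus $G(z)+\delta e\notin R(f)=Z(f)$ for every $\delta>0$. So $G(z)$ is a boundary point of $Z(f)$, and a supporting hyperplane gives the required $u$.

Assume (iii), and suppose the algorithm terminates on a ray. A tail $z+t\zeta$ of the ray lies in some $C(\gamma)$. Then $\gamma_j=d$ where $\zeta_j>0$, and $\gamma_j=0$ where $\zeta_j<0$. Since $G$ is constant on the ray, $\xi=\zeta^+$ satisfies $M^d\xi=\zeta^+-\zeta$, and so $\xi\ne0$. Take $u$ from (iii). We have $-q=G(z)+\lambda^*p$ and $u^Tp>0$, so (3.4) gives

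$$-u^Tq>\max\{u^Ty:y\in Z(f)\}. \tag{3.5}$$

Hence $-q\notin Z(f)$, which proves (ii). ∎

**Remark.** Suppose the solution set of (1.1) is convex for every $q$, as it is under the column sufficient-W property of Yadav and Palpandi [17, Theorem 3.2]. Then only pivots of orders one and two occur. Indeed, two consecutive singular boxes would give two solutions for the same constant vector, lying strictly on opposite sides of a breakpoint. Their midpoint would violate (1.1c).

**Example 1.** Pivots of higher order are needed in general. Let $d=1$ and

$$M^1=\begin{pmatrix}0&0&1\\-1&0&0\\0&-1&0\end{pmatrix}.$$

The determinant is $1$, and the principal minors of orders one and two vanish. So no principal pivot of order less than three exists. Feasibility means $q_2,q_3\ge0$. In that case $x=0$ is a solution if $q_1\ge0$, and $x=(q_2,q_3,-q_1)$ is one otherwise. Thus Theorem 5 applies.

**Example 2.** A single $f$ does not suffice in Theorem 4, nor does a single $a$ in Theorem 3. Let $n=2$, $d=3$ and $f^1=f^2=e$. Let the first columns of $M^1,M^2,M^3$ be $(0,-1)^T$, $(0,1)^T$, $(1,0)^T$, and let the second columns be zero. The P₀-property holds, and feasibility means $q_2\ge0$. Every feasible problem is solved by $x=0$ or by $x=(2-q_1,0)$.

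Now take the feasible vector $q=(-\tfrac12,0)$ and $p=e$. At $\lambda=\tfrac12$ the path raises $x_1$ to $\tfrac12$ and then raises $x_2$ without bound. The algorithm terminates on a ray.

## 4. TWO SPECIAL CLASSES OF PROBLEMS

### 4.1 Row Sufficient Jacobian Matrices

A matrix $K$ is *row sufficient* if $v_j(K^Tv)_j\le0$ for all $j$ implies $v_j(K^Tv)_j=0$ for all $j$. It is *sufficient* if $K$ and $K^T$ are both row sufficient. Row sufficient matrices are P₀ and include the positive semi-definite ones [6]. The class is closed under taking principal submatrices, and under $K\mapsto\Sigma K\Sigma$ for diagonal sign matrices $\Sigma$.

**Theorem 6.** Let $F:R^n_+\to R^n$ be piecewise linear. Suppose its Jacobian matrices are P₀, and those on unbounded pieces are row sufficient. Then for every $p>0$, the PPP algorithm solves every feasible CP$(q,a)$.

The proof uses the following lemma. Its conclusion is one of the conditions defining Eaves's class L [7]. The link between sufficiency and that class is due to Adler, Cottle and Verma [1, 2]; we include a proof for completeness.

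**Lemma 4.** Let $K$ be row sufficient, $0\ne\xi\ge0$, $\omega=K\xi\ge0$ and $\xi^T\omega=0$. Then there is a nonzero $u\ge0$ with

$$K^Tu\le0,\qquad \operatorname{supp}u\subseteq\operatorname{supp}\xi,\qquad \operatorname{supp}K^Tu\subseteq\operatorname{supp}\omega .$$

*Proof.* Tucker's theorem [16] gives, for any square matrix $B$, vectors $x,v\ge0$ with

$$Bx\ge0,\quad B^Tv\le0,\quad x-B^Tv>0,\quad v+Bx>0.$$

If $B$ is row sufficient, then $v_j(B^Tv)_j=0$ for all $j$, and hence $x+Bx>0$.

Let $\alpha=\operatorname{supp}\xi$. If no $u$ exists, Ville's theorem gives a vector $g$ with $(Kg)_\alpha>0$ and $g_j\ge0$ on $\operatorname{supp}\omega$. Choose such a $g$ with $T=\alpha\cup\operatorname{supp}g$ minimal. Put $s_j=1$ on $\alpha$ and $s_j=-\operatorname{sgn}g_j$ on $T\setminus\alpha$.

Apply the first paragraph to $\Sigma K_{TT}\Sigma$, where $\Sigma=\operatorname{diag}(s)$. We obtain a vector $h$, supported in $T$, such that for each $j\in T$ the numbers $s_jh_j$ and $s_j(Kh)_j$ are nonnegative and not both zero.

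Suppose $h_j\ne0$ for some $j\in T\setminus\alpha$. Increase $\theta$ from zero until a component of $g+\theta h$ in $T\setminus\alpha$ first vanishes. The resulting vector contradicts the minimality of $T$. Hence $h_j=0$ and $g_j(Kh)_j<0$ on $T\setminus\alpha$.

Now let $g'=g+\theta h-\mu\xi$, taking first $\theta$ and then $\mu$ large. On $\alpha$ we have $g'_j<0<(Kg')_j$. On $T\setminus\alpha$ we have $g'_j(Kg')_j<0$, because $g_j\omega_j\ge0$. So $K$ strictly reverses the sign of $g'$ on its support, which a P₀-matrix cannot do. ∎

*Proof of Theorem 6.* We verify condition (iii) of Theorem 3. The function $F(a+\cdot)$ inherits the hypotheses, so we may take $a=0$. Since the solvable vectors form a closed set, we may also assume strict feasibility.

Put $w(x)=q+F(x)$. Following Kojima, Megiddo and Noma [13], consider the map $\Phi_j(x)=x_jw_j(x)$ on the nonempty open set $\Omega=\{x>0:w(x)>0\}$. By Lemma 1(a), $\Phi$ is injective. By invariance of domain, $\Phi(\Omega)$ is open.

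We claim that a sequence $x^{(\nu)}$ in $\Omega$ is bounded if $\Phi(x^{(\nu)})$ is bounded. Otherwise we may assume that $\|x^{(\nu)}\|\to\infty$, that $x^{(\nu)}/\|x^{(\nu)}\|\to\xi$, and that the sequence lies in one unbounded piece, where $F(x)=Kx+b$. Then $\omega=K\xi\ge0$ and $\xi^T\omega=0$. Boundedness of $\Phi(x^{(\nu)})$ also gives $w_j(x^{(\nu)})\to0$ on $\operatorname{supp}\xi$ and $x^{(\nu)}_j\to0$ on $\operatorname{supp}\omega$. With $u$ from Lemma 4,

$$u^T(q+b)=u^Tw(x^{(\nu)})-(K^Tu)^Tx^{(\nu)}.$$

The right-hand side is positive and tends to zero, while the left-hand side is constant. This proves the claim.

It follows that $\Phi(\Omega)$ is closed in the open positive orthant, and so equals it. Choose $x^{(\nu)}\in\Omega$ with $\Phi(x^{(\nu)})=e/\nu$. This sequence is bounded, and any of its limit points solves (1.2). ∎

**Example 3.** Let $d=2$, $f^1=e$ and

$$M^1=\begin{pmatrix}0&0&-1\\0&0&1\\1&-1&1\end{pmatrix},\qquad M^2=\begin{pmatrix}0&0&-1\\0&0&2\\1&-1&1\end{pmatrix}.$$

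These are the only Jacobian matrices of $F$. The first is positive semi-definite and the second is a positive row scaling of it, so both are sufficient. Thus Theorem 6 applies. Here

$$F(x)=\big(-x_3,\ \max\{x_3,2x_3-1\},\ x_1-x_2+x_3\big).$$

The vectors $q=0$ and $q=(2,-3,0)$ are feasible, hence solvable. Their midpoint is weakly feasible. It is not feasible, since it requires both $x_3\le1$ and $x_3\ge5/4$. So the matrix of the converted LCP is not Q₀, and the results of [4], [6], [7] and [12] on processing by pivoting do not apply to it.

### 4.2 The Problem of Kaneko and Pang

The problem treated in [12, Theorem 5] arises from spatial equilibrium with piecewise linear prices. In our notation it is (1.1) with $n=k+m$ and

$$M^i=\begin{pmatrix}H&(N^i)^T\\A&B^i\end{pmatrix},\qquad q=\begin{pmatrix}r\\b\end{pmatrix}, \tag{4.1}$$

where $H$ has order $k$. The first $k$ columns do not depend on $i$. When forming cells, we therefore subdivide each of the first $k$ coordinates only at zero. Below, $\alpha$ denotes a subset of the first $k$ indices and $\beta$ a subset of the last $m$.

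The hypotheses of [12] are as follows, for some $m$ by $k$ matrix $E$.

(K1) $H=E^TDE$, with $D$ positive definite.

(K2) $A=CE$ and $N^i=D^iE$ for some matrices $C$ and $D^i$.

(K3) For every $\gamma\in\{1,\dots,d\}^n$, the principal minor of $M(\gamma)$ on $\alpha\cup\beta$ has the sign of $\det H_{\alpha\alpha}$, taken to be positive when $\alpha=\emptyset$.

**Theorem 7.** Let the matrices (4.1) have the P₀-property. Suppose that for some matrix $E$ with $k$ columns:

(a) $(H,(N^i)^T)=E^TW^i$ for some matrices $W^i$, $i=1,\dots,d$;

(b) the principal minor of $M^d$ on $\alpha\cup\beta$ is positive whenever $\alpha$ is empty or $E_{\cdot\alpha}$ has independent columns.

Then the conditions of Theorem 5 hold. The problem is solvable if and only if $r^Tv\ge0$ for every $v\ge0$ with $Ev=0$.

If, in addition, $H$ and $A$ vanish on the null space of $E$, and (b) holds for every $M(\gamma)$ with $\gamma\in\{1,\dots,d\}^n$, then all pivots have order one or two.

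Before the proof, we compare the hypotheses. Under (K1), $\det H_{\alpha\alpha}$ is positive when $E_{\cdot\alpha}$ has independent columns and is zero otherwise. Hence (K1)–(K3) imply all the assumptions of Theorem 7, including the additional ones, and the theorem of Kaneko and Pang follows. The first part of Theorem 7 requires neither positive definiteness nor the factorization $A=CE$. It requires strictly positive minors only of the last matrix $M^d$.

*Proof.* We verify condition (iii) of Theorem 5. Let $\xi$ and $\gamma$ be given, write $T=\operatorname{supp}\xi=\alpha\cup\beta$, and put $K=M^d_{TT}$. Then $K\xi_T=0$.

As $K$ is P₀, there is no $g\ge0$ with $Kg<0$. Ville's theorem gives a nonzero $u_T\ge0$ with $u_T^TK\ge0$. Since $u_T^TK\xi_T=0$ and $\xi_T>0$, we get $u_T^TK=0$.

Let $\rho$ be the rank of $E_{\cdot\alpha}$. By (b), $K$ has rank at least $\rho+|\beta|$. By (a), its left null space contains the space $\{(v_\alpha,0):E_{\cdot\alpha}v_\alpha=0\}$, which has dimension $|\alpha|-\rho$. The two spaces are therefore equal.

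Extending $u_T$ by zeros, we obtain $u=(v,0)$ with $0\ne v\ge0$ and $Ev=0$. By (a), $u^TM^i=0$ for all $i\ge1$. Also $u_j=0$ when $\gamma_j=0$, because $u$ is supported in $T$. So (3.3) holds.

If the problem has no solution, the algorithm terminates on a ray. For the corresponding $u=(v,0)$, inequality (3.5) reads $-r^Tv>0$. Conversely, suppose $v\ge0$, $Ev=0$ and $r^Tv<0$. Multiplying (1.1a) by $(v^T,0)$ shows that $w\ge0$ is impossible.

Under the additional assumptions, associate with each cell the set $\alpha$ of indices $j\le k$ for which $z_j\ge0$ on the cell. The cell is regular exactly when $E_{\cdot\alpha}$ has independent columns. Suppose the path passes from a regular cell to a singular one. Then $\alpha$ gains an index $l$, and $Ev=0$ has a nonzero solution supported in $\alpha\cup\{l\}$, unique up to scale.

The vector $(v,0)$ lies in the null space of the new Jacobian matrix, so $z$ moves parallel to it. The path can therefore leave this cell only by dropping an index $j$ with $v_j\ne0$. The remaining columns of $E$ are independent, so the next cell is regular. Thus no two singular cells are consecutive. ∎

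We close by noting that the factorization of $N^i$, unlike that of $A$, cannot simply be omitted. Take $k=m=d=1$, $E=H=A=0$ and $N^1=B^1=1$. All of (K1)–(K3) hold except $N^1=D^1E$. For $q=(-1,1)$ we have $w=(x_2-1,\ x_2+1)$, so the problem is feasible but has no solution.
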